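# Multiscale Soft Quality-Diversity: A Pairwise Lower Bound with a Sharp Dimension-Free Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soft QD Score measures the quality and diversity of a population by an integral over the behavior space. Hedayatian and Nikolaidis optimize it through a closed-form lower bound made of pairwise interactions. That bound carries no approximation guarantee and can be negative. We give a stronger pairwise lower bound, in which each solution has a weight at each of several bandwidths. Every choice of weights yields a valid bound, and the best weights solve a concave program. The result is never smaller than the original bound. With $O(\varepsilon^{-1}\log N)$ bandwidths for $N$ solutions, it is also at least $1-\varepsilon$ times the normalized score at a bandwidth $\pi/\sqrt2$ times larger, for every population in every dimension. At the original bandwidth, it recovers at least a fraction $(1-\varepsilon)N^{-0.3165\ldots}$ of the score. Both the constant and the exponent are exact for the new objective. General-purpose bounds built from pairwise overlaps have no constant-factor bandwidth guarantee and can lose a factor $N^{2/3-o(1)}$.

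## 1 Introduction

Many search problems call for a repertoire of good solutions. A legged robot, for example, benefits from knowing many efficient gaits, since damage may make its best one unusable. Quality-diversity (QD) optimization looks for such repertoires (Mouret & Clune, 2015; Pugh et al., 2016).

Hedayatian & Nikolaidis (2025) proposed to evaluate a repertoire by its *Soft QD Score*. Each solution spreads a Gaussian field over the behavior space, and the score is the integral of the strongest field. Their main theorem bounds this integral from below by the total quality minus a pairwise repulsion. Their algorithm, SQUAD, maximizes that bound.

Two obstacles separate the bound from the score. First, it charges for the same overlap repeatedly: four identical solutions of unit quality have normalized score $1$ and bound $-2$. Second, it examines distances at a single scale. In high dimension, many mutually close solutions can have a large score together, and the bound misses this even after the best possible removal of redundant solutions.

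We remove both obstacles while keeping the objective pairwise and differentiable. The paper makes three contributions: 1. We introduce a multiscale objective and prove that it lies between the SQUAD bound and the score. 2. We prove approximation guarantees for arbitrary qualities, behaviors and dimensions. 3. We show that the dimension-free guarantees are sharp for this objective and out of reach of the classical overlap bounds.

## 2 Background

A population $\boldsymbol\theta=\{\theta_1,\dots,\theta_N\}$ has qualities $f_n>0$ and behaviors $\mathbf b_n\in\mathbb R^d$. Solutions of zero quality contribute nothing and may be discarded. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. The normalized Soft QD Score is

$$
S_\sigma(\boldsymbol\theta)=\int_{\mathbb R^d}\max_n f_n\,\phi_\sigma(y-\mathbf b_n)\,dy. \tag{1}
$$

This is the original score divided by $(2\pi\sigma^2)^{d/2}$, so it always lies between $\max_n f_n$ and $\sum_n f_n$. All comparisons between bandwidths use this normalization. We omit $\boldsymbol\theta$ when it is fixed, and write

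$$
K^u_{ij}=\exp\Big(-\frac{\|\mathbf b_i-\mathbf b_j\|^2}{8u^2}\Big)=\int\sqrt{\phi_u(y-\mathbf b_i)\,\phi_u(y-\mathbf b_j)}\,dy. \tag{2}
$$

Theorem 2 of Hedayatian & Nikolaidis (2025) states that

$$
S_\sigma\ \ge\ \tilde S_\sigma:=\sum_n f_n-\sum_{i<j}\sqrt{f_if_j}\,K^\sigma_{ij}. \tag{3}
$$

Deleting solutions cannot increase $S_\sigma$. Hence the maximum of $\tilde S_\sigma$ over all subpopulations, denoted $\tilde S^*_\sigma$, is also a lower bound. We compare against this stronger baseline.

## 3 Multiscale Soft Quality-Diversity

Fix a positive multiple $m$ of $4$, and consider the bandwidths

$$
\sigma_k=\sigma\sin\frac{\pi k}{2m},\qquad k=1,\dots,m.
$$

Give solution $n$ a weight $w_{nk}\ge0$ at bandwidth $\sigma_k$, and let $\bar w_n=(\prod_k w_{nk})^{1/m}$ be the geometric mean of its weights. Define

$$
\mathcal L_\sigma(\boldsymbol\theta,w)=2\sum_{n=1}^N f_n\bar w_n-\frac1m\sum_{k=1}^m\sum_{i,j=1}^N w_{ik}w_{jk}\sqrt{f_if_j}\,K^{\sigma_k}_{ij}, \tag{4}
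$$

where the inner sum includes $i=j$. The **multiscale score** is

$$
L_\sigma(\boldsymbol\theta)=\max_{w\ge0}\mathcal L_\sigma(\boldsymbol\theta,w).
$$

Members of a cluster can take small weights at the coarse bandwidths, where they overlap, and large weights at the fine ones, where they are distinct. The following properties are proved in Appendix B.

**Theorem 1.** *The multiscale score has the following properties.*

**Concavity.** *The function $\mathcal L_\sigma(\boldsymbol\theta,\cdot)$ is concave and attains its maximum.*

**Monotonicity.** *$L_\sigma$ does not decrease when a solution is added, a quality is raised, or pairwise distances are increased.*

**Differentiability.** *$L_\sigma$ is continuously differentiable in the qualities and behaviors wherever the behaviors are distinct.*

**Limiting equivalence.** *For distinct behaviors, $L_\sigma\to\sum_n f_n$ as $\sigma\to0$.*

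## 4 M-SQUAD: Multiscale Approximated Diversity

Our main theorem bounds the multiscale score on both sides. It involves the constants $C=\pi/\sqrt2=2.2214\ldots$ and

$$
\alpha=\max_{0\le\beta\le1/\sqrt2}\Big[2\sqrt2\,\beta-2\beta^2-\frac2\pi\big(\arcsin\beta+\beta\sqrt{1-\beta^2}\big)\Big]=0.3165\ldots \tag{5}
$$

**Theorem 2.** *For every dimension $d$, bandwidth $\sigma>0$ and population of $N$ solutions:*

**(a)** $\quad\tilde S_\sigma\le\tilde S^*_\sigma\le L_\sigma\le S_\sigma$.

**(b)** $\quad L_\sigma\ge N^{-1/m}\,S_{C\sigma}$.

**(c)** $\quad L_\sigma\ge N^{-1/m}\max\{N^{-\alpha},C^{-d}\}\,S_\sigma$.

**(d)** $\quad$*If all qualities equal $1$, then $L_\sigma\ge N^{-1/m}\,S_\sigma^{1/C}$.*

Appendix A contains the proof. Taking $m\ge\varepsilon^{-1}\log N$ in (a) and (b) gives

$$
\boxed{\ \max\big\{\tilde S_\sigma,\ (1-\varepsilon)\,S_{\pi\sigma/\sqrt2}\big\}\ \le\ L_\sigma\ \le\ S_\sigma.\ }
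$$

Like the SQUAD objective, (4) has two parts:

- A **quality term**, which rewards each solution in proportion to its mean weight.
- A **diversity term**, which averages weighted Gaussian repulsions over the bandwidths.

The sines come from the proof of $L_\sigma\le S_\sigma$. SQUAD uses square roots of the Gaussian fields. We use their complex powers $(1+\mathrm i\tau)/2$, which divides the bandwidth of the repulsion by $\sqrt{1+\tau^2}$. Poisson's formula averages over a Cauchy variable $\tau$, and $(1+\tau^2)^{-1/2}$ is then the sine of a uniform angle.

**Computation.** Writing $w_{nk}=e^{\omega_{nk}}$ makes (4) smooth. Its value and its gradient in $(f,\mathbf b,\omega)$ cost $O(N^2(d+m))$ operations, compared with $O(N^2d)$ for (3). The population and the weights can be updated together, because every choice of weights gives a lower bound. We call this joint ascent M-SQUAD.

**Consequence for optimization.** Let $\mathcal P$ be any class of populations of size $N$. Suppose that $(\hat{\boldsymbol\theta},\hat w)$ attains a fraction $\kappa$ of the supremum of (4) over $\mathcal P$ and the weights. By (a) and (b),

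$$
S_\sigma(\hat{\boldsymbol\theta})\ge\kappa N^{-1/m}\sup_{\boldsymbol\theta\in\mathcal P}S_{C\sigma}(\boldsymbol\theta).
$$

Parts (c) and (d) transfer in the same way.

## 5 Worst-Case Comparisons

This section answers two questions. Can the constants in Theorem 2 be improved by a better analysis? Could a classical pairwise inequality give the same guarantees?

### 5.1 Baselines

An *overlap bound* is a lower bound on $\int\max_n g_n$ that holds for all nonnegative integrable functions on every measure space. It may depend only on the masses $\int g_n$ and on one of the two arrays

$$
\Big(\int\min(g_i,g_j)\Big)_{i,j}\qquad\text{or}\qquad\Big(\int\sqrt{g_ig_j}\Big)_{i,j}.
$$

Both $\tilde S_\sigma$ and $\tilde S^*_\sigma$ are of this kind. So are the second Bonferroni bound and the bounds of Gallot (1966), Kounias (1968) and de Caen (1997), applied to the regions under the graphs of the $g_n$.

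### 5.2 Sharpness and separation

**Theorem 3.** *Each statement below holds along a sequence of unit-quality populations with $N\to\infty$. The statements about $L_\sigma$ are uniform in $m$.*

1. *For each $0<c<\pi/\sqrt2$, there is $\delta>0$ with $L_\sigma\le N^{-\delta}S_{c\sigma}$.*
2. *$L_\sigma\le N^{-\alpha+o(1)}S_\sigma$.*
3. *For each $c>0$, there is $\delta>0$ such that every overlap bound for $S_\sigma$ is at most $N^{-\delta}S_{c\sigma}$.*
4. *Every overlap bound for $S_\sigma$ is at most $N^{-2/3+o(1)}S_\sigma$.*

The examples are regular simplices, analyzed in Appendix C. The table summarizes Theorems 2 and 3.

| Lower bound | Worst-case ratio to $S_\sigma$ | Best bandwidth factor |
|---|---|---|
| SQUAD bound $\tilde S_\sigma$ | negative | none is finite |
| Any overlap bound | at most $N^{-2/3+o(1)}$ | none is finite |
| $L_\sigma$ with $m\ge\log N$ | $N^{-0.3165\ldots+o(1)}$ | $\pi/\sqrt2$ |

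## 6 Related Work

The closest work is Hedayatian & Nikolaidis (2025), to whom the score, the bound (3) and its use as a training objective are due. Lin et al. (2026) give other smooth QD objectives through multi-objective scalarization. Optimizing weights in a second-moment inequality is the idea of Gallot (1966) and Kounias (1968). With one bandwidth and unit qualities, the analogue of $L_\sigma$ is the maximum diversity of Leinster & Meckes (2016). We replace scalar weights by outer functions, the classical device behind Szegő's theorem (see Garnett, 2007). For a single pair, the resulting average over angles is Craig's (1991) formula for the Gaussian tail.

For unit qualities, $S_\sigma$ is the Shtarkov integral of a Gaussian location model. Mourtada (2023) characterizes its logarithm up to universal factors through covering numbers and local Gaussian widths, and also through generic chaining. Theorem 2(d) gives such a characterization by a concave pairwise program, with an explicit constant. Parts (a) and (b) allow arbitrary qualities and control the score itself, with no constant factor lost in its logarithm.

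At large bandwidth the score is governed by the Gaussian width, the subject of Talagrand's (1987) majorizing measure theorem. Liu (2025) describes the width by a rate-distortion integral, and Zadik (2026) by an integrated Bayes risk. Two recent preprints [P1, P2] obtain explicit and then optimal constants for the latter description. Lemma 6 below is a finite-bandwidth counterpart of the upper bounds in this line of work. We use it as a tool and claim no improvement of those results on the width. Mutual information and Bayes risk are themselves $d$-dimensional integrals, whereas (4) is a finite sum.

Kolchinsky & Tracey (2017) bound the information of a mixture by pairwise expressions. At noise level $u$, their upper bound uses the kernel $e^{-r^2/2u^2}$. Lemma 5 reaches $e^{-r^2/4u^2}$, which the sharp constant requires. It combines the entropic self-transport functional, in the variational form of Feydy et al. (2019), with Borell's (1982) reverse hypercontractivity. Finally, sampling in the manner of Karp et al. (1989) estimates (1) accurately, but gives a random estimate in place of a closed-form lower bound.

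## 7 Conclusion

Pairwise Gaussian repulsions at logarithmically many bandwidths determine the Soft QD Score up to a factor $\pi/\sqrt2$ in bandwidth and $1-\varepsilon$ in value, in every dimension. The resulting bound always dominates the one used by SQUAD.

Some limitations remain. We have run no experiments, and we do not claim that gradient ascent finds a globally optimal population. Our guarantees concern the full pairwise sum on $\mathbb R^d$ and do not cover nearest-neighbor truncation. The constants are sharp for (4), but a different closed-form objective might do better.

## Appendix A. Bounding the Soft QD Score

### A.1 The multiscale lower bound

Lemmas 1 and 2 prove Theorem 2(a).

**Lemma 1 (Validity).** *For every $w\ge0$, we have $\mathcal L_\sigma(\boldsymbol\theta,w)\le S_\sigma$.*

*Proof.* By continuity, assume that all weights are positive. Let $\tau$ have the Cauchy density $1/(\pi(1+\tau^2))$. We use Poisson's formula (Garnett, 2007, Chapter I): a bounded harmonic function $F$ on $\{\operatorname{Re}z>0\}$ has nontangential boundary values almost everywhere, and $F(1)=\mathbb EF(\mathrm i\tau)$.

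**Analytic weights.** Set $\sigma_0=0$, and define $k(\tau)$ by

$$
\sigma_{k(\tau)-1}<\frac{\sigma}{\sqrt{1+\tau^2}}\le\sigma_{k(\tau)}. \tag{6}
$$

We may write $\tau=\cot\psi$ with $\psi$ uniform on $(0,\pi)$. The middle term is then $\sigma\sin\psi$, so $k(\tau)$ is uniform on $\{1,\dots,m\}$.

Let $H_n$ be the Poisson integral of the step function $\tau\mapsto\log w_{n,k(\tau)}$. Let $H_n^*$ be its harmonic conjugate with $H_n^*(1)=0$. Then $W_n=\exp(H_n+\mathrm iH_n^*)$ is bounded and analytic on the half-plane, and

$$
W_n(1)=\bar w_n,\qquad |W_n(\mathrm i\tau)|=w_{n,k(\tau)}\quad\text{almost everywhere}.
$$

**A pointwise inequality.** Fix $y$, and put $g_n=f_n\phi_\sigma(y-\mathbf b_n)$ and $v=\max_n g_n$. Since $0<g_n/v\le1$, the function

$$
F(z)=\sqrt v\sum_n W_n(z)\,(g_n/v)^{(1+z)/2}
$$

is bounded and analytic on the half-plane. Also $\sqrt v\,F(1)=\sum_n\bar w_ng_n$. On the imaginary axis, $v$ enters $F$ only through the factor $v^{-\mathrm i\tau/2}$, which has modulus one. Poisson's formula therefore gives

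$$
0\le\mathbb E\big|\sqrt v-F(\mathrm i\tau)\big|^2=v-2\sum_n\bar w_ng_n+\mathbb E\Big|\sum_nW_n(\mathrm i\tau)\,g_n^{(1+\mathrm i\tau)/2}\Big|^2. \tag{7}
$$

**Integration.** For every complex $\zeta$, the Gaussian moment generating function gives

$$
\int\phi_\sigma(y-\mathbf b_n)^\zeta\,\phi_\sigma(y-\mathbf b_l)^{1-\zeta}\,dy=\exp\Big(-\frac{\zeta(1-\zeta)\|\mathbf b_n-\mathbf b_l\|^2}{2\sigma^2}\Big).
$$

For $\zeta=(1+\mathrm i\tau)/2$ we have $\zeta(1-\zeta)=(1+\tau^2)/4$. By (6),

$$
\Big|\int g_n^{(1+\mathrm i\tau)/2}g_l^{(1-\mathrm i\tau)/2}\,dy\Big|\le\sqrt{f_nf_l}\,K_{nl}^{\sigma_{k(\tau)}}.
$$

Expand the last square in (7) and integrate over $y$. Fubini's theorem applies because each term is bounded by a constant times $\sqrt{g_ng_l}$. We obtain

$$
0\le S_\sigma-2\sum_n f_n\bar w_n+\mathbb E\sum_{n,l}w_{n,k(\tau)}w_{l,k(\tau)}\sqrt{f_nf_l}\,K_{nl}^{\sigma_{k(\tau)}}.
$$

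Since $k(\tau)$ is uniform, the right side equals $S_\sigma-\mathcal L_\sigma(\boldsymbol\theta,w)$. ∎

**Lemma 2 (Domination).** *$L_\sigma\ge\tilde S^*_\sigma$.*

*Proof.* For a pair $i\ne j$, write $K=K^\sigma_{ij}$ and $\bar K_{ij}=\frac1m\sum_kK^{\sigma_k}_{ij}$. The ratio $\sigma^2/\sigma_k^2$ is at least $1$ for all $k$, at least $2$ for $k\le m/2$, and at least $4$ for $k\le m/4$. Hence

$$
\bar K_{ij}\le\frac K2+\frac{K^2}4+\frac{K^4}4\le\frac K{2-K}. \tag{8}
$$

The last step follows from $(2-K)(2+K+K^3)=4-K^2(1-K)^2$.

Let $P$ index a subpopulation attaining $\tilde S^*_\sigma$. All sums in the rest of this proof run over $P$. Put

$$
a_i=\sum_{j\ne i}\sqrt{f_j/f_i}\,K^\sigma_{ij}.
$$

Deleting $i$ lowers $\tilde S_\sigma$ by $f_i(1-a_i)$, so optimality gives $a_i\le1$. Choose $w_{ik}=w_i=1-a_i/2$ for $i\in P$, and zero weights outside $P$. We have $2w_i-w_i^2=1-a_i^2/4$ and

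$$
\sum_i f_ia_i^2=\sum_{i<j}\sqrt{f_if_j}\,K^\sigma_{ij}(a_i+a_j).
$$

Consequently,

$$
\mathcal L_\sigma(\boldsymbol\theta,w)=\sum_i f_i-\sum_{i<j}\sqrt{f_if_j}\Big[\frac{a_i+a_j}4K^\sigma_{ij}+2w_iw_j\bar K_{ij}\Big].
$$

Fix a pair and let $a=(a_i+a_j)/2$. Then $1\ge a\ge\sqrt{a_ia_j}\ge K$ and $w_iw_j\le(1-a/2)^2$. By (8), the bracket is at most

$$
\frac a2K+2\Big(1-\frac a2\Big)^2\frac K{2-a}=K.
$$

Thus $\mathcal L_\sigma(\boldsymbol\theta,w)\ge\tilde S^*_\sigma$. ∎

### A.2 Analysis of the approximation ratio

Let $\mu$ be a probability vector on the population. Sums and vectors associated with $\mu$ are restricted to its support. Define $\ell_\mu=\sum_n\mu_n\log f_n$ and

$$
R_\mu(u)=\sup_{x>0}\Big\{2\sum_n\mu_n\log\frac{x_n}{\mu_n}-\log\big(x^\top K^ux\big)\Big\}. \tag{9}
$$

Let $X$ have law $\sum_n\mu_n\delta_{\mathbf b_n}$, and let $Z$ be an independent standard Gaussian vector. With $h$ denoting differential entropy, the mutual information at noise level $u$ is

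$$
J_\mu(u)=I(X;X+uZ)=h(X+uZ)-h(uZ)\in[0,\log N].
$$

We compare $L$ with $R$, then $R$ with $J$, and finally $J$ with $S$.

**Lemma 3 (The single-scale functional).** *The supremum in (9) is attained at a vector with $x_n(K^ux)_n=\mu_n$ for all $n$, and hence with $x^\top K^ux=1$. Moreover, $0\le R_\mu\le\log N$, and $R_\mu(u)$ is nondecreasing and concave as a function of $u^{-2}$.*

*Proof.* Consider

$$
\Psi(x)=2\sum_n\mu_n\log(x_n/\mu_n)-x^\top K^ux+1.
$$

Maximizing $\Psi(\lambda x)$ over $\lambda>0$ gives the expression in (9), so $R_\mu(u)=\sup\Psi$. Since $x^\top K^ux\ge\|x\|^2$ on the positive orthant, $\Psi$ tends to $-\infty$ at its boundary and at infinity. A maximizer therefore exists, and its first-order condition is $x_n(K^ux)_n=\mu_n$.

Taking $x=\mu$ in (9) gives $R_\mu\ge0$. Jensen's inequality gives

$$
\sum_n\mu_n\log(x_n^2/\mu_n)\le\log\|x\|^2\le\log(x^\top K^ux),
$$

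so $R_\mu\le-\sum_n\mu_n\log\mu_n\le\log N$.

The entries of $K^u$ are nonincreasing in $u^{-2}$, which gives monotonicity. By convexity of log-sum-exp, the expression in (9) is jointly concave in $(\log x,u^{-2})$. Maximizing over $\log x$ preserves concavity in the remaining variable. ∎

**Lemma 4 (Combining the scales).** *For every $\mu$,*

$$
\log L_\sigma\ge\ell_\mu+\int_0^1R_\mu\Big(\sigma\sin\frac{\pi t}2\Big)\,dt-\frac{\log N}m.
$$

*Proof.* Let $x^{(k)}$ be the vector of Lemma 3 at $u=\sigma_k$. Put

$$
\lambda=\sum_n\sqrt{f_n}\prod_k\big(x_n^{(k)}\big)^{1/m}.
$$

Choose $w_{nk}=\lambda x_n^{(k)}/\sqrt{f_n}$ on the support of $\mu$, and zero elsewhere. Then $\mathcal L_\sigma=2\lambda^2-\lambda^2=\lambda^2$. Jensen's inequality with weights $\mu_n$ gives

$$
\log L_\sigma\ge2\log\lambda\ge2\sum_n\mu_n\log\frac{\sqrt{f_n}\prod_k(x_n^{(k)})^{1/m}}{\mu_n}=\ell_\mu+\frac1m\sum_kR_\mu(\sigma_k).
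$$

The integrand in the statement is nonincreasing with values in $[0,\log N]$. Its integral exceeds this right-endpoint sum by at most $(\log N)/m$. ∎

**Lemma 5 (A pairwise bound on information).** *For every $\mu$ and $u>0$, we have $J_\mu(\sqrt2\,u)\le R_\mu(u)$.*

*Proof.* Rescale so that $u=1$. Let $TG(z)=\mathbb E\,G((z+Z)/\sqrt2)$. Reverse hypercontractivity (Borell, 1982), with exponents $1/2$ and $0$ and correlation $1/\sqrt2$, states that

$$
\mathbb E\log TG(Z)\ge2\log\mathbb E\sqrt{G(Z)} \tag{10}
$$

for every positive $G$ with $\mathbb EG(Z)<\infty$.

Take $x$ from Lemma 3, and set

$$
q(y)=\Big(\sum_jx_j\sqrt{\phi_1(y-\mathbf b_j)}\Big)^2.
$$

By (2), $\int q=x^\top K^1x=1$. For each $n$, let $G_n(z)=q(\mathbf b_n+z)/\phi_1(z)$. Then $\mathbb EG_n(Z)=1$ and

$$
\mathbb E\sqrt{G_n(Z)}=(K^1x)_n=\mu_n/x_n.
$$

If $Z'$ is an independent copy of $Z$, the law of $Z$ given $Z+Z'=y$ is $\mathcal N(y/2,I_d/2)$. Therefore

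$$
\frac{(q*\phi_1)(\mathbf b_n+y)}{\phi_{\sqrt2}(y)}=TG_n(y/\sqrt2).
$$

Using (10),

$$
\mathrm{KL}\big(\phi_{\sqrt2}(\cdot-\mathbf b_n)\,\big\|\,q*\phi_1\big)=-\mathbb E\log TG_n(Z)\le2\log\frac{x_n}{\mu_n}.
$$

Average over $n$ with weights $\mu_n$. The right side becomes $R_\mu(1)$. The left side becomes $J_\mu(\sqrt2)$ plus the nonnegative divergence of the law of $X+\sqrt2Z$ from $q*\phi_1$. ∎

The next lemma uses the evolution variational inequality for the heat flow (Ambrosio et al., 2008, Chapter 11), in the following form. Let $X$ and $V$ have finite second moments, let $h(V)$ be finite, and put $X_u=X+uZ$. For $0\le s<t$,

$$
\mathcal W_2^2(X_t,V)-\mathcal W_2^2(X_s,V)\le\int_s^t2u\,\big[h(X_u)-h(V)\big]\,du. \tag{11}
$$

Here $\mathcal W_2$ is the quadratic Wasserstein distance between the laws. This is the usual inequality for the generator $\Delta$, integrated and written at time $u^2/2$.

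**Lemma 6 (From information to the score).** *For every bandwidth $\gamma>0$, there is a probability vector $\mu$ with*

$$
\log S_\gamma\le\ell_\mu+\int_0^1J_\mu(\gamma t)\,dt.
$$

*Proof.* Rescale so that $\gamma=1$. Let $Y$ have density $S_1^{-1}\max_nf_n\phi_1(y-\mathbf b_n)$. Let $n(Y)$ be the least maximizing index, let $\mu$ be its law, and set $X=\mathbf b_{n(Y)}$. The vector $Y$ has a finite second moment. Computing $h(Y)$ from its density shows that $\eta=h(Y)-h(Z)$ is finite and that

$$
\log S_1-\ell_\mu=\eta+\frac d2-\frac12\mathbb E\|Y-X\|^2. \tag{12}
$$

Let $M(u)$ be the largest value of $\mathbb E\langle X_u,Y\rangle$ over all couplings of the two laws. For $t>0$,

$$
\mathcal W_2^2(X_u,tY)=\mathbb E\|X\|^2+u^2d+t^2\,\mathbb E\|Y\|^2-2tM(u).
$$

For $0<u\le t$, we also have

$$
h(X_u)-h(tY)=J_\mu(u)-\eta+d\log(u/t)\le J_\mu(u)-\eta.
$$

Applying (11) with $V=tY$ and rearranging gives

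$$
M(t)-M(s)\ge\int_s^t\frac ut\,\big[d+\eta-J_\mu(u)\big]\,du.
$$

Sum over the intervals of a partition of $[0,1]$ and let its mesh tend to zero. Since $J_\mu$ is bounded, dominated convergence yields

$$
M(1)-M(0)\ge d+\eta-\int_0^1J_\mu(u)\,du.
$$

On the other hand, $M(1)\le\frac12(\mathbb E\|X\|^2+d+\mathbb E\|Y\|^2)$, and $M(0)\ge\mathbb E\langle X,Y\rangle$ for the original pair $(X,Y)$. Hence

$$
M(1)-M(0)\le\frac d2+\frac12\mathbb E\|Y-X\|^2.
$$

The last two displays and (12) prove the lemma. ∎

**Proof of Theorem 2(b)–(d).** By Lemmas 5 and 6, for each $\gamma>0$ there is $\mu$ such that

$$
\log S_\gamma\le\ell_\mu+\int_0^1R_\mu\big(\gamma t/\sqrt2\big)\,dt. \tag{13}
$$

**Part (b).** Take $\gamma=C\sigma$. Then $\gamma t/\sqrt2=\sigma\pi t/2\ge\sigma\sin(\pi t/2)$. Since $R_\mu$ is nonincreasing, (13) and Lemma 4 give

$$
\log S_{C\sigma}\le\log L_\sigma+\frac{\log N}m.
$$

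**Part (c).** The pointwise inequality $\phi_\sigma\le C^d\phi_{C\sigma}$ gives $S_\sigma\le C^dS_{C\sigma}$. With (b), this proves the bound involving $d$.

For the other bound, take $\gamma=\sigma$ in (13) and put $\rho(s)=R_\mu(\sigma/\sqrt s)$. By Lemma 4,

$$
\log\frac{S_\sigma}{L_\sigma}\le\frac{\log N}m+\int_0^1\Big[\rho\Big(\frac2{t^2}\Big)-\rho\Big(\frac1{\sin^2(\pi t/2)}\Big)\Big]dt. \tag{14}
$$

By Lemma 3, $\rho$ is concave, nondecreasing and bounded. Its right derivative $\rho'$ thus tends to zero, and

$$
\rho(s)=\rho(0+)+\int_{(0,\infty)}\min(s,r)\,d(-\rho')(r).
$$

Substituting $r=\beta^{-2}$ gives

$$
\rho(s)=\rho(0+)+\int\min(1,\beta^2s)\,d\nu(\beta),
$$

where $\nu$ is a nonnegative measure of mass $\rho(\infty)-\rho(0+)\le\log N$. The integral in (14) therefore equals $\int(A-B)\,d\nu$, where

$$
A(\beta)=\int_0^1\min\Big(1,\frac{2\beta^2}{t^2}\Big)dt,\qquad B(\beta)=\int_0^1\min\Big(1,\frac{\beta^2}{\sin^2(\pi t/2)}\Big)dt.
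$$

For $\beta\le1/\sqrt2$, direct integration gives

$$
A(\beta)=2\sqrt2\,\beta-2\beta^2,\qquad B(\beta)=\frac2\pi\big(\arcsin\beta+\beta\sqrt{1-\beta^2}\big). \tag{15}
$$

For $\beta\ge1/\sqrt2$, we have $A=1$ and $B$ is nondecreasing. So $A-B\le\alpha$ everywhere, and (14) is at most $(\alpha+1/m)\log N$.

To evaluate $\alpha$, note that $(A-B)'=2\sqrt2-4\beta-\frac4\pi\sqrt{1-\beta^2}$ is decreasing on $[0,1/\sqrt2]$. It vanishes at $\beta=0.4179\ldots$, which gives the value in (5).

**Part (d).** Here $\ell_\mu=0$. Take $\gamma=\sigma$ in (13) and substitute $t=Cs$. Since $R_\mu$ is nonnegative and nonincreasing,

$$
\log S_\sigma\le C\int_0^{1/C}R_\mu\Big(\frac{\sigma\pi s}2\Big)ds\le C\int_0^1R_\mu\Big(\sigma\sin\frac{\pi s}2\Big)ds.
$$

By Lemma 4, this is at most $C\big(\log L_\sigma+(\log N)/m\big)$. ∎

## Appendix B. Properties of the Multiscale Score

**Proof of Theorem 1.** Substitute $x_{nk}=\sqrt{f_n}\,w_{nk}$. With $x_k=(x_{nk})_n$ and $\bar x_n=(\prod_kx_{nk})^{1/m}$, the objective becomes

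$$
2\sum_n\sqrt{f_n}\,\bar x_n-\frac1m\sum_kx_k^\top K^{\sigma_k}x_k. \tag{16}
$$

**Concavity.** Geometric means are concave on the nonnegative orthant, and each $K^{\sigma_k}$ is a Gram matrix by (2). Since $\bar x_n^2\le\frac1m\sum_kx_{nk}^2$, the value of (16) is at most

$$
2\Big(\sum_nf_n\Big)^{1/2}\frac{\|x\|}{\sqrt m}-\frac{\|x\|^2}m.
$$

We may therefore restrict to the compact set $\{x\ge0:\|x\|^2\le4m\sum_nf_n\}$, on which the maximum is attained.

**Monotonicity.** For fixed $x\ge0$, (16) is nondecreasing in every quality and every distance. A new solution can be given zero weights.

**Differentiability.** Distinct translates of a Gaussian are linearly independent, so each $K^{\sigma_k}$ is positive definite when the behaviors are distinct. Then (16) is strictly concave and has a unique maximizer. Locally in $(f,\mathbf b)$, this maximizer stays in a fixed compact set, so it varies continuously. The gradient of (16) in $(f,\mathbf b)$ is jointly continuous in $(f,\mathbf b,x)$. By Danskin's envelope theorem, its value at the maximizer is the gradient of $L_\sigma$, which is therefore continuous.

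**Limiting equivalence.** By Theorem 2(a), $\tilde S_\sigma\le L_\sigma\le\sum_nf_n$. For distinct behaviors, $\tilde S_\sigma\to\sum_nf_n$ as $\sigma\to0$. ∎

## Appendix C. Worst-Case Populations

**Proof of Theorem 3.** Fix $0<\beta\le1/\sqrt2$. In $\mathbb R^N$, take

$$
f_n=1,\qquad\mathbf b_n=2\beta\sigma\sqrt{\log N}\;\mathbf e_n.
$$

Then $K^\sigma_{ij}=N^{-\beta^2}$ for $i\ne j$. We estimate three quantities.

**The score.** Suppose $\beta/c\le1/\sqrt2$, and let $\lambda=2\beta\sqrt{\log N}/c$. For independent standard Gaussians $Z_n$, we have $\mathbb E\max_nZ_n=(1+o(1))\sqrt{2\log N}$. Jensen's inequality gives

$$
S_{c\sigma}=\mathbb E\exp\Big(\lambda\max_nZ_n-\frac{\lambda^2}2\Big)\ge N^{A(\beta/c)-o(1)}. \tag{17}
$$

**The multiscale score.** Let $p_k=N^{-\min(1,\,\beta^2\sigma^2/\sigma_k^2)}$, the larger of $1/N$ and the off-diagonal entry of $K^{\sigma_k}$. For $w\ge0$, put $t_k=\sum_nw_{nk}$. Then

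$$
\sum_{i,j}w_{ik}w_{jk}K^{\sigma_k}_{ij}\ge p_kt_k^2.
$$

Indeed, the diagonal terms alone sum to at least $t_k^2/N$, and every entry of the matrix is at least the off-diagonal one.

Let $\bar t$ and $\bar p$ be the geometric means of the $t_k$ and the $p_k$. Hölder's inequality gives $\sum_n\bar w_n\le\bar t$. The arithmetic-geometric mean inequality then gives $\mathcal L_\sigma\le2\bar t-\bar p\,\bar t^{\,2}\le1/\bar p$. The exponent of $N$ in $1/\bar p$ is a right-endpoint sum of the nonincreasing integrand that defines $B(\beta)$. Hence, for every $m$,

$$
L_\sigma\le N^{B(\beta)}. \tag{18}
$$

**Overlap bounds.** The fields $g_n=\phi_\sigma(\cdot-\mathbf b_n)$ have mass one. For $i\ne j$,

$$
\int\sqrt{g_ig_j}=N^{-\beta^2},\qquad\int\min(g_i,g_j)=2\,\mathbb P\big(Z_1>\beta\sqrt{2\log N}\big)=N^{-\beta^2+o(1)}.
$$

Let $p$ be whichever of these two values the bound uses. Take $N$ independent events of probability $p$, and multiply the probability measure by $1/p$. Their indicators have mass one and pairwise overlaps $p$ of either kind, while their maximum has integral at most $1/p$. The bound takes the same value on these indicators as on the $g_n$. It is therefore at most

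$$
1/p=N^{\beta^2+o(1)}. \tag{19}
$$

**Conclusion.** By (15), as $\beta\to0$,

$$
A(\beta/c)=\frac{2\sqrt2}c\,\beta+O(\beta^2),\qquad B(\beta)=\frac4\pi\,\beta+O(\beta^3).
$$

If $c<\pi/\sqrt2$, then $A(\beta/c)>B(\beta)$ for small $\beta$, so (17) and (18) give statement 1. Taking $c=1$ and the maximizer in (5) gives statement 2.

For any $c>0$, we have $A(\beta/c)>\beta^2$ for small $\beta$, so (17) and (19) give statement 3. Finally, $c=1$ and $\beta=\sqrt2/3$ give $A(\beta)-\beta^2=\frac89-\frac29=\frac23$, which is statement 4. ∎
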